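# A short proof of the prediction bound for the Group-Nonlinear-Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a collection of noisy signals that are mixtures of the same few features from a continuous dictionary. Butucea, Delmas, Dutfoy and Hardy bounded the prediction error of the Group-Nonlinear-Lasso in this model, assuming that certificate functions exist. We give a short proof of their theorem, for every finite measure on the set of signals and every $(\ell_1,L^p)$-penalty with $p\in[1,2]$. We use the certificates to cancel the value and the slope of the noise at the true parameters. What remains of the noise is absorbed into a single certificate, and the bound follows from the Hölder and Cauchy–Schwarz inequalities. The positions of the estimated parameters play no role in the argument, and both constants of the theorem are improved.

**Keywords:** continuous dictionary; group-nonlinear-lasso; interpolating certificates; off-the-grid methods; prediction error.

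## 1. Introduction

Off-the-grid methods fit a sparse mixture without discretizing the parameter of its features. Their analysis is complicated by the fact that neighbouring features are almost collinear, so that one true feature may be estimated by a whole cluster of them. The usual proofs of fast prediction rates keep track of the mass, centre and spread of each cluster.

We show that this bookkeeping can be avoided. It is enough to modify the noise, in a way that does not involve the estimator.

### 1.1. Model and method

We work in the setting of Butucea et al. (2022b). Let $(H_T,\langle\cdot,\cdot\rangle_T)$ be a real Hilbert space and $(\mathcal Z,\mathcal F,\nu)$ a measure space with $0<\nu(\mathcal Z)<\infty$. The points of $\mathcal Z$ label the signals, and a collection of signals is an element of the Hilbert space $L_T=L^2(\nu,H_T)$.

The dictionary is a family of non-zero elements $\varphi_T(\theta)$ of $H_T$, indexed by an interval $\Theta\subset\mathbb R$. We set $\phi_T=\varphi_T/\|\varphi_T\|_T$ and fix a compact interval $\Theta_T\subset\Theta$. For $B\in L^2(\nu,\mathbb R^K)$ and $\vartheta=(\theta_1,\dots,\theta_K)\in\Theta_T^K$, write
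$$
B\Phi_T(\vartheta)=\sum_{k=1}^K B_k\,\phi_T(\theta_k)\in L_T .
$$
The observation is
$$
Y=B^\star\Phi_T(\vartheta^\star)+W_T, \tag{1}
$$
where $W_T$ is a random noise and $(B^\star,\vartheta^\star)$ is unknown. The support $S^\star=\{k:\|B_k^\star\|_{L^2(\nu)}\neq0\}$ has cardinality $s\ge1$, and the $\theta_k^\star$, $k\in S^\star$, are distinct.

Given $p\in[1,2]$ and $\kappa>0$, the Group-Nonlinear-Lasso is any pair
$$
(\hat B,\hat\vartheta)\in\operatorname*{argmin}_{B\in L^2(\nu,\mathbb R^K),\ \vartheta\in\Theta_T^K}\ \frac{1}{2\nu(\mathcal Z)}\|Y-B\Phi_T(\vartheta)\|_{L_T}^2+\kappa\|B\|_{\ell_1,L^p(\nu)}, \tag{2}
$$
where $\|B\|_{\ell_1,L^p(\nu)}=\sum_k\|B_k\|_{L^p(\nu)}$. The quantity to be bounded is
$$
\hat R_T^2=\frac1{\nu(\mathcal Z)}\big\|\hat B\Phi_T(\hat\vartheta)-B^\star\Phi_T(\vartheta^\star)\big\|_{L_T}^2 .
$$

### 1.2. Previous work

The two kinds of certificates used below go back to Candès and Fernandez-Granda (2013, 2014), who treated complex exponentials. Tang, Bhaskar and Recht (2015) derived a nearly minimax prediction rate from them, and Boyer, De Castro and Salmon (2017) allowed an unknown noise level. Using the metric of Poon, Keriven and Peyré (2021), Butucea et al. (2022a) covered general dictionaries for one signal. The result we reprove is the extension to a collection of signals, Theorem 3.1 of Butucea et al. (2022b).

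Its proof follows the scheme of Tang, Bhaskar and Recht. The estimated parameters are grouped around the true ones, and the error is expanded within each group. This produces four quantities: the local moments $I_0,I_1,I_2$ and the far mass $I_3$. Separate lemmas bound $I_0$ and $I_1$ in terms of $I_2$ and $I_3$, and a further lemma is needed to close the system of inequalities.

We start instead from a known principle of convex denoising: the error is controlled by the distance from the noise to the scaled subdifferential of the penalty at the true signal. See Oymak and Hassibi (2016, Lemma 4.2 of the arXiv version), and Chandrasekaran and Jordan (2013) for the constrained form. Guntuboyina et al. (2020) apply this principle to trend filtering. The underlying computation is that of the source condition in Burger and Osher (2004). Aubin-Frankowski and De Castro (2026, Theorem 3 and Remark 7) give a general version that covers penalties on measures, and point out that the certificate in the bound may be optimized. Section 5 is an instance of this computation and is not new.

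The principle gives a rate only once a subgradient close to the noise has been found. Two earlier ideas are related to our way of finding one. Dalalyan, Hebiri and Lederer (2017) analyse the Lasso by subtracting from the noise its projection on a few features. Li and Tang (2016) construct a noise-dependent certificate for complex exponentials. Theirs interpolates at the estimated parameters and requires a large signal-to-noise ratio.

### 1.3. Contributions

Our contribution is Proposition 4.3, which writes down a subgradient close to the noise. We have not found this construction in the literature. Like the original proof, it uses three certificates and Taylor's formula. The difference is that two of the certificates interpolate the noise itself.

As a result, the grouping of the estimated parameters, the quantities $I_0,\dots,I_3$ and the lemmas relating them all disappear. They are replaced by two pointwise estimates, (8) and (9) below. The existence of certificates is a hypothesis, exactly as in the original theorem. No result from the papers above is invoked in the proof.

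### 1.4. Organization of the paper and notation

Section 2 contains the regularity assumption and Section 3 states the theorem. Section 4 recalls the assumptions on the certificates and constructs the one we need. Section 5 concludes the proof.

**Notation.** Let $q\in[2,\infty]$ be the conjugate exponent of $p$. We write $\|\cdot\|_p$ and $\|\cdot\|_q$ for the norms of $L^p(\nu)$ and $L^q(\nu)$. Since $\nu$ is finite, $L^2(\nu)\subset L^p(\nu)$ and $L^q(\nu,H_T)\subset L_T$. For $F\in L^q(\nu,H_T)$ we set
$$
\eta_F(\theta)=\langle\phi_T(\theta),F(\cdot)\rangle_T\in L^q(\nu).
$$
The map $F\mapsto\eta_F$ is linear, and
$$
\langle B\Phi_T(\vartheta),F\rangle_{L_T}=\sum_{k=1}^K\int_{\mathcal Z}B_k\,\eta_F(\theta_k)\,\mathrm d\nu. \tag{3}
$$

## 2. Assumptions on the model

### 2.1. Regularity of the features

**Assumption 2.1 (Smoothness and non-degeneracy).** *The map $\varphi_T:\Theta\to H_T\setminus\{0\}$ is of class $\mathcal C^3$, and $g_T(\theta)=\|\partial_\theta\phi_T(\theta)\|_T^2$ is positive on $\Theta$.*

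### 2.2. The metric and the Riemannian derivatives

Let $G_T$ be a primitive of $\sqrt{g_T}$. The Riemannian distance and derivatives associated with the dictionary are
$$
\mathfrak d_T(\theta,\theta')=|G_T(\theta)-G_T(\theta')|,\qquad \phi_T^{[i]}=\big(g_T^{-1/2}\partial_\theta\big)^i\phi_T .
$$
Thus $\phi_T^{[i]}$ is the ordinary $i$-th derivative of $\phi_T$ in the coordinate $u=G_T(\theta)$. For $k\in S^\star$, the signed distance to $\theta_k^\star$ is
$$
t_k(\theta)=G_T(\theta)-G_T(\theta_k^\star)=\operatorname{sign}(\theta-\theta_k^\star)\,\mathfrak d_T(\theta,\theta_k^\star).
$$

For $W\in L^q(\nu,H_T)$ and $i=0,1,2$, set
$$
\eta_W^{[i]}(\theta)=\langle\phi_T^{[i]}(\theta),W(\cdot)\rangle_T,\qquad M_i(W)=\sup_{\theta\in\Theta_T}\|\eta_W^{[i]}(\theta)\|_q .
$$
The linear map $h\mapsto\langle h,W(\cdot)\rangle_T$ is bounded from $H_T$ to $L^q(\nu)$, including when $q=\infty$. In the coordinate $u$, the function $\eta_W$ is therefore of class $\mathcal C^2$ with values in $L^q(\nu)$, with derivatives $\eta_W^{[1]}$ and $\eta_W^{[2]}$. Taylor's inequality on the interval $G_T(\Theta_T)$ gives, for $\theta\in\Theta_T$,
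$$
\big\|\eta_W(\theta)-\eta_W(\theta_k^\star)-t_k(\theta)\,\eta_W^{[1]}(\theta_k^\star)\big\|_q\le\tfrac12M_2(W)\,t_k(\theta)^2 . \tag{4}
$$

## 3. Main result

The statement refers to Assumptions 4.1 and 4.2 on the certificates, given in the next section. From the constants appearing there, define
$$
\mathcal C=\min\left(\frac{C_N}{C_N'+c_N+1/2},\ \frac{C_F}{2-C_F+c_F}\right),\qquad \mathcal C_0=4\,(2C_B+c_B)^2 . \tag{5}
$$
Since $C_F<1$, we have $0<\mathcal C<1$.

**Theorem 3.1.** *Let $p\in[1,2]$, with conjugate exponent $q$. Let $Y$ follow model (1), with $W_T\in L^q(\nu,H_T)$ almost surely. Suppose that:*

1. ***Regularity of the dictionary:*** *Assumption 2.1 holds.*
2. ***Existence of certificates:*** *Assumptions 4.1 and 4.2 hold with the same $r>0$.*

*Then, for every $\kappa>0$, every solution of (2) satisfies*
$$
\hat R_T^2\le\mathcal C_0\,s\,\nu(\mathcal Z)^{2/p}\,\kappa^2 \tag{6}
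$$
*on an event of probability at least*
$$
1-\sum_{i=0}^2\mathbb P\left(\frac{M_i(W_T)}{\nu(\mathcal Z)}>\mathcal C\,\kappa\right). \tag{7}
$$

**Remark 3.2 (On the hypotheses).** Theorem 3.1 of Butucea et al. (2022b) also assumes that the kernel of the dictionary is close to a regular limit kernel $\mathcal K_\infty$, and that $\mathcal Z$ is finite when $p=1$. Our proof uses neither condition. In that paper the constants of the certificates depend, by assumption, only on $r$ and $\mathcal K_\infty$. The same is then true of $\mathcal C$ and $\mathcal C_0$, so the statement above contains the original one.

**Remark 3.3 (On the constants).** The original proof yields (7) with $\mathcal C/2$ in place of $\mathcal C$. It yields (6) with the constant $(2C_B+c_B)^2(\mathcal C'')^2$, for an explicit $\mathcal C''\ge8$. Our threshold for the noise is thus twice as large, and our error bound is at least sixteen times smaller.

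## 4. Certificates

### 4.1. Assumptions on the certificates

Let $r>0$ be such that $\mathfrak d_T(\theta_k^\star,\theta_\ell^\star)>2r$ for distinct $k,\ell\in S^\star$. A point $\theta\in\Theta_T$ is *near* $\theta_k^\star$ if $|t_k(\theta)|\le r$. It is *far* if it is near no $\theta_k^\star$, $k\in S^\star$. Set
$$
\Lambda=\sqrt s\,\nu(\mathcal Z)^{\frac1{2p}-\frac1{2q}}=\sqrt s\,\nu(\mathcal Z)^{\frac1p-\frac12}.
$$
The following are the requirements of Assumptions 4.1 and 4.2 of Butucea et al. (2022b), in our notation.

**Assumption 4.1 (Interpolating certificate).** *There are positive constants $C_N,C_N',C_F,C_B$, with $C_F<1$, such that for every family $(v_k)_{k\in S^\star}$ of unit vectors of $L^q(\nu)$, some $P\in L^q(\nu,H_T)$ satisfies:*

- (i) $\|\eta_P(\theta)\|_q\le1-C_N\,t_k(\theta)^2$ *for $k\in S^\star$ and $\theta$ near $\theta_k^\star$;*
- (ii) $\|\eta_P(\theta)-v_k\|_q\le C_N'\,t_k(\theta)^2$ *for $k\in S^\star$ and $\theta$ near $\theta_k^\star$;*
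- (iii) $\|\eta_P(\theta)\|_q\le1-C_F$ *for $\theta$ far;*
- (iv) $\|P\|_{L_T}\le C_B\Lambda$.

**Assumption 4.2 (Interpolating derivative certificate).** *There are positive constants $c_N,c_F,c_B$ such that for every family $(v_k)_{k\in S^\star}$ of unit vectors of $L^q(\nu)$, some $Q\in L^q(\nu,H_T)$ satisfies:*

- (i) $\|\eta_Q(\theta)-t_k(\theta)\,v_k\|_q\le c_N\,t_k(\theta)^2$ *for $k\in S^\star$ and $\theta$ near $\theta_k^\star$;*
- (ii) $\|\eta_Q(\theta)\|_q\le c_F$ *for $\theta$ far;*
- (iii) $\|Q\|_{L_T}\le c_B\Lambda$.

### 4.2. Construction of a certificate close to the noise

By Assumption 4.1 (i) and (iii), $\|\eta_P\|_q$ stays below $1$ with a margin that is quadratic near the true parameters and constant elsewhere. A small noise fits into this margin once its value and slope at each $\theta_k^\star$ have been removed.

**Proposition 4.3.** *Suppose that Assumptions 2.1, 4.1 and 4.2 hold. Let $\lambda>0$, let $(v_k)_{k\in S^\star}$ be unit vectors of $L^q(\nu)$, and let $W\in L^q(\nu,H_T)$ satisfy $M_i(W)\le\mathcal C\lambda$ for $i=0,1,2$. Then there is $F\in L^q(\nu,H_T)$ such that:*

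- (a) $\eta_F(\theta_k^\star)=\lambda v_k$ *for all $k\in S^\star$;*
- (b) $\|\eta_F(\theta)\|_q\le\lambda$ *for all $\theta\in\Theta_T$;*
- (c) $\|W-F\|_{L_T}\le(2C_B+c_B)\,\lambda\Lambda$.

*Proof.* We first note that, apart from 4.1 (i), both assumptions extend to families in the unit ball of $L^q(\nu)$. Indeed, such a family has the form $(\alpha_ku_k)$ with $\|u_k\|_q=1$ and $\alpha\in[-1,1]^{S^\star}$. It is therefore a convex combination of the families $(\pm u_k)$. Take the same combination of their certificates. Each property other than 4.1 (i) is preserved, by the triangle inequality.

Set $m=\mathcal C\lambda$. The vectors
$$
a_k=\eta_W(\theta_k^\star)/m,\qquad b_k=\eta_W^{[1]}(\theta_k^\star)/m
$$
lie in the unit ball. Let $P_a$ satisfy 4.1 (ii)–(iv) for $(a_k)$, let $Q_b$ satisfy 4.2 (i)–(iii) for $(b_k)$, and let $P$ satisfy 4.1 (i)–(iv) for $(v_k)$. Define
$$
N=W-mP_a-mQ_b,\qquad F=\lambda P+N .
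$$

Let $\theta$ be near $\theta_k^\star$ and write $t=t_k(\theta)$. Then
$$
\eta_N(\theta)=\big[\eta_W(\theta)-ma_k-t\,mb_k\big]-m\big[\eta_{P_a}(\theta)-a_k\big]-m\big[\eta_{Q_b}(\theta)-t\,b_k\big].
$$
We bound the three brackets by (4), 4.1 (ii) and 4.2 (i) respectively. With the choice (5) of $\mathcal C$, this gives
$$
\|\eta_N(\theta)\|_q\le m\big(\tfrac12+C_N'+c_N\big)t^2\le\lambda C_N\,t^2 . \tag{8}
$$
If $\theta$ is far, then $M_0(W)\le m$, 4.1 (iii), 4.2 (ii) and (5) give
$$
\|\eta_N(\theta)\|_q\le m\big(1+(1-C_F)+c_F\big)\le\lambda C_F . \tag{9}
$$

At $t=0$, (8) gives $\eta_N(\theta_k^\star)=0$ and 4.1 (ii) gives $\eta_P(\theta_k^\star)=v_k$. This proves (a). Adding (8) to $\lambda$ times 4.1 (i), and (9) to $\lambda$ times 4.1 (iii), proves (b). Finally, $W-F=mP_a+mQ_b-\lambda P$ and $m\le\lambda$, so (c) follows from 4.1 (iv) and 4.2 (iii). ∎

## 5. Proof of Theorem 3.1

Set $\lambda=\kappa\,\nu(\mathcal Z)$. Consider the event on which $W_T\in L^q(\nu,H_T)$ and $M_i(W_T)\le\mathcal C\lambda$ for $i=0,1,2$. By the union bound, its probability is at least (7). We fix an outcome in this event, and the rest of the argument is deterministic.

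For $k\in S^\star$, let
$$
v_k=\operatorname{sign}(B_k^\star)\,\big(|B_k^\star|/\|B_k^\star\|_p\big)^{p-1},
$$
read as $v_k=\operatorname{sign}(B_k^\star)$ when $p=1$. Then $\|v_k\|_q=1$ and $\int B_k^\star v_k\,\mathrm d\nu=\|B_k^\star\|_p$. Let $F$ be given by Proposition 4.3 for these vectors and $W=W_T$.

Write $D=\hat B\Phi_T(\hat\vartheta)-B^\star\Phi_T(\vartheta^\star)$. Apply (3) to both terms of $D$, using Hölder's inequality and (b) for the first, and (a) for the second:
$$
\langle D,F\rangle_{L_T}\le\lambda\|\hat B\|_{\ell_1,L^p(\nu)}-\lambda\|B^\star\|_{\ell_1,L^p(\nu)} . \tag{10}
$$
Comparing the criterion (2) at $(\hat B,\hat\vartheta)$ and at $(B^\star,\vartheta^\star)$ gives
$$
\tfrac12\|W_T-D\|_{L_T}^2+\lambda\|\hat B\|_{\ell_1,L^p(\nu)}\le\tfrac12\|W_T\|_{L_T}^2+\lambda\|B^\star\|_{\ell_1,L^p(\nu)} . \tag{11}
$$
Add (10) and (11) and expand the square. The penalties cancel, leaving
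$$
\tfrac12\|D\|_{L_T}^2\le\langle D,W_T-F\rangle_{L_T}\le\|D\|_{L_T}\,\|W_T-F\|_{L_T}.
$$
By (c), $\|D\|_{L_T}\le2(2C_B+c_B)\lambda\Lambda$. Hence
$$
\hat R_T^2=\frac{\|D\|_{L_T}^2}{\nu(\mathcal Z)}\le\frac{\mathcal C_0\,\lambda^2\Lambda^2}{\nu(\mathcal Z)}=\mathcal C_0\,s\,\nu(\mathcal Z)^{2/p}\,\kappa^2,
$$
which is (6). ∎
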